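# Worst-Case Demand and Price Distortion from Competing Datacenter Loads in Electricity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Companies that share datacenters ignore the delays they cause one another. In an uncongested two-bus example, Gu and Qin gave conditions under which this raises locational marginal prices (LMPs) above their socially optimal level. We determine how far that comparison extends. We consider $K\ge2$ price-taking companies that treat sites as substitutes, convex queueing delays, and a lossless DC network. For every network and every $K\ge3$, the worst-case ratio of equilibrium to socially optimal datacenter demand is exactly $1+2\Lambda(K-1)/(K+1)$. The worst case is over line ratings, generators and loads. The *leverage* $\Lambda$ depends only on the shift factors. It equals one exactly on radial networks and is exponential in the number of buses on a ladder of identical lines. Competition can also *reduce* demand, by a worst-case factor of order $\Lambda$. Without grid constraints, and with linear delays and purely quadratic generation costs, the ratio of LMPs lies between $2K/(3K-1)$ and $(3K-1)/(K+1)$, and both ends are sharp.

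## I. Introduction

Forecasts of datacenter demand now shape investment in generation and transmission. Many planning models allocate this demand as a social planner would, although the workloads belong to competing companies. Each company accounts for its own queueing delay and its own electricity bill, but not for the delay it imposes on others.

Gu and Qin [1] describe the resulting market by a *generalized competitive equilibrium* (GCE) and compare it with *social welfare maximization* (SWM). Their Lemma 5-ii) treats two companies with identical baseline utilities, two datacenters, and a grid whose constraints do not bind. Under a condition on the interaction matrices, it shows that the GCE has higher LMPs, through higher demand. They attribute this ordering to the negative externality among companies. Two questions follow. *By how much can competition change electricity demand on a given network? When does a negative externality guarantee higher prices?*

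### A. Contributions and Paper Organization

Section II states the model, in which delays are convex and each company treats sites as substitutes. Section III addresses the first question and Section IV the second. Proofs are in the appendices. We obtain:

i) The exact worst-case excess demand on every DC network when $K\ge3$. Examples with the quadratic utilities of [1] approach it, and their equilibrium allocations are unique.

ii) The worst-case demand shortfall on every network, up to a factor of two. On radial networks both directions are exact for all $K\ge2$: equilibrium demand lies between $K/(2K-1)$ and $(3K-1)/(K+1)$ times optimal demand.

iii) Sharp bounds on the LMP ratio in unconstrained grids with quadratic generation costs, and a classification of the price ordering by network type and company type. The ordering can reverse with two companies, two datacenters, no congestion, and only negative externalities.

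### B. Related Literature

To our knowledge, the examples in [1] are the only earlier analytical comparisons of equilibrium and optimal prices in this model. The same paper bounds the welfare gap. Brenner *et al.* [2], [3] study inefficiency caused by loads that anticipate their effect on prices, whereas our companies are price takers. Chen *et al.* [4] prove existence for a related market equilibrium. Mou and Qin [5] study the effects of capacity expansion in coupled power and transportation systems.

Without the grid, the companies play a commons game. Overuse of a single common resource is classical [6], and the factor $2K/(K+1)$ for identical users with linear delay is the textbook ratio of Cournot to monopoly output. Moulin [7] and Harks and Miller [8] bound the loss of *surplus* in such games. We bound *consumption* when several commons are tied together by users and by power flow.

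It is well known that loop flows defeat intuition drawn from radial networks [9], and that one injection can block a larger one [10]. Our leverage is an $\ell_1$ variant of the circuit imbalance surveyed in [11]. Comparing two optima through elementary vectors [12] is a standard method of sensitivity analysis; see Granot and Veinott [13]. What we add is a set of site-by-site inequalities for the queueing game, their combination with this method, and matching examples on every network.

## II. Framework

For a vector $\mathbf a$ and an index set $U$, write $a(U)=\sum_{i\in U}a_i$. Write $t^+=\max\{t,0\}$, and let $\mathbf e_i$ denote a unit vector.

### A. Generators and Economic Dispatch

A *network* is a connected simple graph on $N\ge2$ buses with positive line susceptances. It is *radial* if it is a tree and *meshed* otherwise. With shift-factor matrix $\mathbf H$ and positive ratings $\mathbf f^{\max}$, the feasible injections are

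$$\mathcal P=\{\mathbf p:\mathbf 1^\top\mathbf p=0,\ |\mathbf H\mathbf p|\le\mathbf f^{\max}\}.$$

Bus $i$ has a stationary load $\ell_i\ge0$ and a generator with strictly convex cost $c_i$ on a compact interval $\mathcal G_i$. Given datacenter loads $\mathbf s\in\mathbb R^N$, a dispatch $\mathbf g$ and LMPs $\boldsymbol\lambda$ solve the economic dispatch problem if

$$g_i=\arg\min_{g\in\mathcal G_i}\{c_i(g)-\lambda_ig\}\ \ \forall i,\qquad \mathbf p:=\mathbf g-\boldsymbol\ell-\mathbf s\in\arg\min_{\mathbf p'\in\mathcal P}\boldsymbol\lambda^\top\mathbf p'.\tag{1}$$

### B. Model of Datacenter Loads

There are $K\ge2$ companies and finitely many sites. Site $j$ is at bus $i(j)$, and sites may share a bus. Company $k$ chooses workloads $\mathbf x_k=(x_{kj})_j\ge\mathbf0$, measured in units of energy, from a compact convex set $\mathcal X_k$. The load of site $j$ is $y_j=\sum_kx_{kj}$, and $s_i=\sum_{j:i(j)=i}y_j$. The utility of company $k$ is

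$$u_k(\mathbf x)=v_k(\mathbf x_k)-\sum_jx_{kj}\,d_j(y_j),$$

where $v_k$ is continuous and concave, and $d_j$ is the delay cost per unit of work. A *demand* of company $k$ at site prices $\boldsymbol\pi$ is a maximizer of $v_k(\mathbf x_k)-\boldsymbol\pi^\top\mathbf x_k$ over $\mathcal X_k$.

**Assumption 1 (Convex Delays).** Each $d_j$ is nondecreasing, convex and continuously differentiable on its range of admissible loads $[0,\kappa_j)$, where $\kappa_j\le\infty$.

**Assumption 2 (Substitutable Sites).** If $\mathbf x$ and $\mathbf x'$ are demands of one company at $\boldsymbol\pi$ and $\boldsymbol\pi'$, then $x(A)\le x'(A)$ for $A=\{j:\pi_j>\pi_j'\}$.

Assumption 1 covers linear and M/M/1 delays. Assumption 2 says that a company does not increase its total use of the sites that became more expensive. It is modeled on gross substitutes [14] and the law of aggregate demand [15].

**Lemma 1 (A Class of Substitutable Utilities).** *Assumption 2 holds if $v_k$ is a sum of concave functions of the individual workloads $x_{kj}$ and of their total, and $\mathcal X_k$ is defined by bounds on these quantities.*

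We call an instance *quadratic* if each $\mathcal X_k$ has this form, $\mathcal G_i=[0,g_i^{\max}]$, and

$$c_i(g)=\gamma_ig^2,\qquad d_j(y)=\alpha_jy,\qquad v_k(\mathbf x_k)=\boldsymbol\eta_k^\top\mathbf x_k-\tfrac{\omega_k}{2}\|\mathbf x_k\|_2^2,$$

with $\gamma_i,\omega_k>0$, $\alpha_j\ge0$ and $\boldsymbol\eta_k\ge\mathbf0$. These are the utility functions of the case study in [1].

### C. Equilibrium and Social Optimum

At a GCE, (1) holds and each company maximizes its utility minus its electricity bill, given the LMPs and the other companies' workloads. An SWM outcome is a primal-dual solution of maximizing $\sum_ku_k-\sum_ic_i$ subject to all constraints. We mark SWM quantities with a hat, and $\Delta$ denotes a GCE value minus the corresponding SWM value.

By convexity, both outcomes are characterized by first-order conditions. Each satisfies (1), and $\mathbf x_k$ and $\hat{\mathbf x}_k$ are demands at the respective prices

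$$\begin{aligned}\pi_{kj}&=\lambda_{i(j)}+m_{kj},& m_{kj}&:=d_j(y_j)+x_{kj}\,d_j'(y_j),\\ \hat\pi_j&=\hat\lambda_{i(j)}+\hat m_j,&\hat m_j&:=d_j(\hat y_j)+\hat y_j\,d_j'(\hat y_j).\end{aligned}\tag{2}$$

In a quadratic instance, each outcome minimizes a strictly convex function [1, Theorem 1 and Section V], so its workloads and dispatch are unique. With nonlinear delays the game need not have a potential. Our bounds then apply to every pair of outcomes that exists.

## III. General Results

*Assumptions 1 and 2 hold throughout, except in Remark 2.* Let $D=\mathbf1^\top\mathbf s$ and $\hat D=\mathbf1^\top\hat{\mathbf s}$ be the total datacenter demands. Define

$$G^+=\sum_i(\Delta g_i)^+,\qquad G^-=\sum_i(-\Delta g_i)^+,\qquad \beta=\frac{2(K-1)}{K+1},\qquad \rho=\frac{K-1}{K}.$$

Power balance gives $D-\hat D=G^+-G^-$.

### A. Leverage of a Network

**Definition 1 (Leverage).** A *transfer* is a nonzero $\mathbf z\in\mathbb R^N$ with $\mathbf1^\top\mathbf z=0$. Its *support* consists of the buses where $\mathbf z$ is nonzero and the lines where $\mathbf H\mathbf z$ is nonzero. A transfer is *elementary* if its support is minimal under inclusion. The leverage of the network is

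$$\Lambda=\max_{\mathbf z\text{ elementary}}\ \frac{\|\mathbf z\|_1/2}{\min\{|z_i|:z_i\ne0\}}.$$

There are finitely many elementary transfers up to scaling, so $1\le\Lambda<\infty$. The numerator is the total power moved, and the denominator is the smallest injection involved. On a triangle of identical lines, $(-1,2,-1)$ is elementary because it leaves one line unused, and $\Lambda=2$.

**Lemma 2 (Size of the Leverage).** *The following statements hold.*

*i) A radial network has $\Lambda=1$, and a meshed network has $\Lambda\ge2$.*

*ii) On any graph with a cycle, $\Lambda$ is unbounded as the susceptances vary.*

*iii) With identical lines, a ring has $\Lambda\ge N-1$, and a ladder with $n=N/2$ rungs has $\Lambda\ge3^{n-1}/2$.*

### B. Distortion of Demand

We first bound the generation that competition adds and removes.

**Theorem 1 (Upper Bounds).** *Every GCE and every SWM outcome satisfy*

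$$G^+\le\big[\beta+(\Lambda-1)\max\{1,\beta\}\big]\hat D,\qquad G^-\le\big[\rho+(\Lambda-1)\max\{1,\tfrac32\rho\}\big]D.$$

The coefficients do not depend on the delay functions or on the number of sites. If total workloads are fixed, as in the case study of [1], then $D=\hat D$ and the theorem bounds the redispatch. The next result shows how little room there is for improvement.

**Theorem 2 (Lower Bounds).** *Fix any network and any $K\ge2$. By choosing ratings, generators, loads and companies, one can bring*

*i) $D/\hat D$ arbitrarily close to $1+\beta\Lambda$ in a quadratic instance;*

*ii) $\hat D/D$ arbitrarily close to $1+\rho\Lambda/2$ in a quadratic instance, and to $1+\rho\Lambda$ if one delay may be a monomial;*

*iii) $\hat D/D$ arbitrarily close to $1+\rho$ in a quadratic instance, if the network is radial.*

Let $R^+$ and $R^-$ be the suprema of $D/\hat D$ and $\hat D/D$ over all instances with a given network and a given $K$. The two theorems immediately give the following.

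**Corollary 1 (Worst-Case Distortion).** *For every network and every $K\ge3$,*

$$R^+=1+\frac{2(K-1)}{K+1}\,\Lambda .$$

*For $K=2$, we have $1+\frac23\Lambda\le R^+\le\Lambda+\frac23$. For every $K\ge2$, we have $1+\rho\Lambda\le R^-\le1+2\rho\Lambda$. On every radial network and for every $K\ge2$,*

$$\frac{K}{2K-1}\,\hat D\ \le\ D\ \le\ \frac{3K-1}{K+1}\,\hat D,$$

*and neither constant can be improved, even for quadratic instances.*

On a radial network, competition can therefore at most triple or halve datacenter demand. By Lemma 2, radial topologies are the only ones with a bound that is independent of the susceptances.

The limiting factor of three has a simple source. A planner reserves a congestible site for the company that values it most. Under competition, small companies enter and nearly double the site's load. They also drive away most of the incumbent's work, which then runs elsewhere. In a meshed network, the added load can relieve binding lines and admit further load, so that the total increase is multiplied by $\Lambda$.

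**Remark 1 (Only Binding Lines Matter).** Limits that are slack in both outcomes can be deleted without affecting (1), and the proof of Theorem 1 applies to any matrix $\mathbf H$. One may thus compute $\Lambda$ in Theorem 1 from the lines that bind in at least one outcome. The examples in Theorem 2 choose the ratings adversarially and should not be read as forecasts.

**Remark 2 (Role of Assumption 2).** If $\mathcal X_k$ may be any compact convex set, then $D/\hat D$ is unbounded even without congestion; see Appendix D.

## IV. Ordering of Locational Marginal Prices

### A. Uncongested Grids

We call an instance *uncongested* if no line limit binds in either outcome. Each outcome then has a single price.

**Theorem 3 (Sharp Range of the Price Ratio).** *Consider an uncongested instance with positive total load, costs $\gamma_ig_i^2$ on $[0,g_i^{\max}]$, and no generator at capacity. If the delays are linear, then*

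$$\frac{2K}{3K-1}\le\frac{\lambda}{\hat\lambda}\le\frac{3K-1}{K+1}.$$

*For general convex delays, the same holds with lower end $K/(2K-1)$. All these constants are sharp, already with two sites.*

With two companies and linear delays, the equilibrium price can thus be almost 20% below, or almost two thirds above, the optimal price.

### B. When the Ordering Is Guaranteed

We say that *the ordering holds* if $g_i\ge\hat g_i$ at every bus. This formulation avoids the nonuniqueness of LMPs. Where $c_i$ is differentiable and the generator is strictly within its limits in both outcomes, it is equivalent to $\lambda_i\ge\hat\lambda_i$.

Companies are *identical* if they have the same $v_k$ and $\mathcal X_k$. They are *separable* if each $\mathcal X_k$ is a box and each $v_k$ is a sum over sites. Separable companies respond to local prices but do not move work between sites.

**Theorem 4 (Classification).** *The following table is valid for every $K\ge2$. Each failure occurs on every network of the stated type, in a quadratic instance, at a bus whose generator is strictly within its limits.*

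| Companies | Uncongested | Radial | Meshed |
|---|---|---|---|
| Identical and separable | holds | holds | can fail |
| Separable | holds | holds | can fail |
| Identical | holds | can fail | can fail |
| General | can fail | can fail | can fail |

Once work can move between sites, either congestion or heterogeneity is enough to break the ordering. None of this contradicts [1, Lemma 5-ii)]. It shows that the sign of the externality alone does not yield that lemma's conclusion.

### C. Illustrative Example

Take two buses joined by an uncongested line, with no stationary load and $\gamma_1=\gamma_2=1$. The LMP then equals total demand. There are two sites, with $d_1(y)=10y$ and $d_2=0$, and two companies, with $\omega_1=\omega_2=1$. Company 1 has $\boldsymbol\eta_1=(902,0)$ and $\mathcal X_1=[0,100]^2$. Company 2 has $\boldsymbol\eta_2=(770,0)$ and a fixed total workload of 22. The outcomes are as follows.

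| | $\mathbf x_1$ | $\mathbf x_2$ | Demand and LMP |
|---|---|---|---|
| SWM | $(40,0)$ | $(0,22)$ | 62 |
| GCE | $(30,0)$ | $(22,0)$ | 52 |

To verify them, use (2). Company 1's net marginal value at site 1 is $902-40-800-62=0$ at the SWM and $902-30-820-52=0$ at the GCE. At site 2 it is negative in both. Before the common LMP is subtracted, company 2's marginal values at the two sites are $(-30,-22)$ at the SWM and $(8,0)$ at the GCE.

The shared site is overused at the GCE, carrying 52 units rather than 40. However, the work that enters it has only moved, while the work it displaces is abandoned. The price is therefore 16% lower at both buses.

## V. Conclusion

With convex delays and substitutable sites, the worst-case excess demand caused by three or more competing companies is the product of a factor set by their number and a factor set by the network. The network factor equals one exactly when there are no loops. Negative externalities can also lower demand and prices. On meshed networks, we have determined $R^-$, and $R^+$ for two companies, only up to constant factors. Their exact values remain open.

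## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Suppose $x(A)>x'(A)$, and choose $j\in A$ with $x_j>x_j'$. If $\mathbf1^\top\mathbf x>\mathbf1^\top\mathbf x'$, set $\mathbf u=\mathbf e_j$. Otherwise some $l\notin A$ has $x_l<x_l'$, and we set $\mathbf u=\mathbf e_j-\mathbf e_l$. In both cases $(\boldsymbol\pi-\boldsymbol\pi')^\top\mathbf u>0$.

For small $t>0$, consider $\mathbf x-t\mathbf u$ and $\mathbf x'+t\mathbf u$. In each coordinate, and in the total, the two points either stay unchanged or move toward each other by equal amounts. Both are therefore feasible, and by concavity the sum of their values under $v_k$ does not decrease. The sum of their payments strictly decreases. This contradicts the optimality of $\mathbf x$ and $\mathbf x'$. ∎

*Proof of Lemma 2.* In a tree, the flow of any transfer contains a path from an injecting bus to a withdrawing bus. The transfer between these two buses uses only that path. Elementary transfers therefore involve two buses, and $\Lambda=1$.

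Now suppose a line has shift factors $h_1<h_2<h_3$ at three buses. Up to scaling, the only transfer on these buses that leaves the line unused is $(h_3-h_2,\ h_1-h_3,\ h_2-h_1)$. It is therefore elementary, and

$$\Lambda\ge\frac{h_3-h_1}{\min\{h_2-h_1,\ h_3-h_2\}}\ge2.\tag{3}$$

By symmetry of the Laplacian, the shift factors of line $uv$ equal, up to a positive factor and an additive constant, the angles $\theta$ produced by a unit transfer from $u$ to $v$.

Let $uv$ and $uw$ be consecutive lines of a cycle. Bus $w$ is adjacent to $u$ and has a path to $v$ avoiding $u$. The maximum principle gives $\theta_v<\theta_w<\theta_u$, so (3) completes i).

No line carries more than one unit in this transfer, so $\theta_u-\theta_w\to0$ as the susceptance of $uw$ grows. Meanwhile $\theta_u-\theta_v$ is at least the reciprocal of the total susceptance at $v$, which stays fixed. This proves ii).

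In a ring of identical lines, the $N$ angles are equally spaced, and (3) gives $\Lambda\ge N-1$. In a ladder with $n\ge2$, let $uv$ be the first rung. By symmetry, we may write the angles at rung $r$ as $\pm\theta_r$, with $\theta_1>0$. Power balance gives $\theta_{n-1}=3\theta_n$ and $\theta_{r-1}=4\theta_r-\theta_{r+1}$ for $1<r<n$. Hence $\theta_1\ge3^{n-1}\theta_n>0$. Apply (3) to $-\theta_n<\theta_n<\theta_1$. ∎

## Appendix B: Proof of Theorem 1

Let $U^+=\{i:\Delta\lambda_i>0\}$ and $U^-=\{i:\Delta\lambda_i<0\}$. By (1) and strict convexity, $\Delta g_i$ is nonnegative on $U^+$, nonpositive on $U^-$, and zero elsewhere. Thus $G^+=\Delta g(U^+)$ and $G^-=-\Delta g(U^-)$. Define

$$W=\sum_{i:\ \Delta\lambda_i\Delta s_i>0}|\Delta s_i|,$$

the amount of load that moves in the same direction as its price.

**Lemma 3 (Grid Inequalities).** *We have $G^+\le\Delta s(U^+)+(\Lambda-1)W$ and $G^-\le-\Delta s(U^-)+(\Lambda-1)W$.*

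*Proof.* Every vector in a linear subspace is a finite sum of vectors of minimal nonempty support in that subspace, each agreeing with it in sign wherever that summand is nonzero [12]. Applied to $(\Delta\mathbf p,\mathbf H\Delta\mathbf p)$, this gives $\Delta\mathbf p=\sum_r\mathbf z^r$ with each $\mathbf z^r$ elementary and no cancellation at any bus or line.

The line flows of $\hat{\mathbf p}+\mathbf z^r$ and $\mathbf p-\mathbf z^r$ lie between those of $\hat{\mathbf p}$ and $\mathbf p$, so both vectors belong to $\mathcal P$. By (1), $\hat{\boldsymbol\lambda}^\top\mathbf z^r\ge0\ge\boldsymbol\lambda^\top\mathbf z^r$. Hence $\Delta\boldsymbol\lambda^\top\mathbf z^r\le0$.

If $\mathbf z^r$ vanishes on $U^+\cup U^-$, it contributes nothing to $\Delta p(U^+)$, and we set $t_r=0$. Otherwise some bus $i$ has $\Delta\lambda_iz^r_i<0$. Choose one and set $t_r=|z_i^r|$. The positive entries of $\mathbf z^r$ sum to at most $\Lambda t_r$. If $i\in U^+$, the sum $z^r(U^+)$ includes the negative entry $-t_r$. If $i\in U^-$, it omits the positive entry $t_r$. In both cases,

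$$z^r(U^+)\le(\Lambda-1)t_r.$$

Because there is no cancellation, $\sum_rt_r$ is at most the sum of $|\Delta p_i|$ over buses with $\Delta\lambda_i\Delta p_i<0$. At such a bus, $\Delta s_i=\Delta g_i-\Delta p_i$ has the sign of $\Delta\lambda_i$, and $|\Delta s_i|\ge|\Delta p_i|$. Therefore $\sum_rt_r\le W$.

The first inequality now follows from $G^+=\Delta s(U^+)+\Delta p(U^+)$. We have used only (1), and exchanging the two outcomes leaves $W$ unchanged. This gives the second inequality. ∎

Next fix a site and drop its index $j$. Call a set $A$ of companies *lower* if $x_k\le x_l$ for all $k\in A$ and $l\notin A$. Call its complement *upper*. The price change

$$\Delta\pi_k=\pi_k-\hat\pi=\Delta\lambda+m_k-\hat m$$

is a nondecreasing function of $x_k$. Hence $\{k:\Delta\pi_k\le0\}$ and $\{k:\Delta\pi_k<0\}$ are lower sets.

**Lemma 4 (Site Inequalities).** *The following statements hold.*

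*i) If $y\le\hat y$, then $m_k\le\hat m$ for every $k$.*

*ii) If $m_k<\hat m$, then $y+x_k\le2\hat y$.*

*iii) If $A$ is lower and $m_k<\hat m$ on $A$, then $\Delta x(A)\le\min\{\beta\hat y,\rho y\}$.*

*iv) If $B$ is upper and $m_k>\hat m$ on $B$, then $-\Delta x(B)\le\rho\min\{\hat y,y\}$. For a linear delay, also $-\Delta x(B)\le\rho y/2$.*

*Proof.* Part i) holds because $x_k\le y$, because $d'\ge0$, and because $d$ and $d'$ are nondecreasing.

Part ii) is clear if $y\le\hat y$. Otherwise convexity gives $m_k\ge d(\hat y)+(y-\hat y+x_k)d'(\hat y)$. Then $m_k<\hat m$ forces $d'(\hat y)>0$ and $y-\hat y+x_k<\hat y$.

For iii), assume $A$ is nonempty and let $a=\max_{k\in A}x_k$. By ii), $y+a\le2\hat y$. If $A$ contains every company, then $a\ge y/K$. This gives $(K+1)y\le2K\hat y$, and so $\Delta x(A)=y-\hat y\le\frac12\min\{\beta\hat y,\rho y\}$. Otherwise some company outside $A$ has load at least $a$, and

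$$\Delta x(A)\le x(A)\le\min\{(K-1)a,\ y-a\}.\tag{4}$$

Substituting $a\ge x(A)/(K-1)$ into $x(A)+a\le y$ gives $x(A)\le\rho y$. Substituting it into $x(A)+2a\le y+a\le2\hat y$ gives $x(A)\le\beta\hat y$.

For iv), assume $B$ is nonempty. Then $y>\hat y$ by i), and $B$ contains a company with the largest load $b\ge y/K$. Thus $-\Delta x(B)\le\hat y-b\le\rho\hat y\le\rho y$. For a linear delay, $m_k>\hat m$ for that company means $y+b>2\hat y$. Hence $\hat y-b\le(y-b)/2\le\rho y/2$. ∎

*Proof of Theorem 1.* Let $J^\pm$ be the set of sites located in $U^\pm$. Define

$$P_j=\sum_{k:\Delta\pi_{kj}>0}\Delta x_{kj},\qquad Q_j=\sum_{k:\Delta\pi_{kj}<0}\Delta x_{kj}.$$

Apply Assumption 2 in both directions to the prices (2), and sum over companies. This gives

$$\sum_jP_j\le0\le\sum_jQ_j.\tag{5}$$

Let $w_j=|\Delta y_j|$ if $\Delta\lambda_{i(j)}\Delta y_j>0$, and $w_j=0$ otherwise. Then $W\le\sum_jw_j$. We claim that every site satisfies

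$$\mathbb 1[j\in J^+]\,\Delta y_j-P_j\le\beta\hat y_j,\tag{6}$$
$$-\mathbb 1[j\in J^-]\,\Delta y_j+Q_j\le\rho y_j,\tag{7}$$
$$w_j-P_j\le\max\{1,\beta\}\,\hat y_j,\tag{8}$$
$$w_j+Q_j\le\max\{1,\tfrac32\rho\}\,y_j.\tag{9}$$

*Inequality (6).* If $j\in J^+$, the left side is $\Delta x(A)$ for $A=\{k:\Delta\pi_k\le0\}$, and Lemma 4-iii) applies. Otherwise it is $-\Delta x(B)$ for $B=\{k:\Delta\pi_k>0\}$. Then Lemma 4-iv) applies, and $\rho\le\beta$.

*Inequality (7).* If $j\in J^-$, the left side is $-\Delta x(B)$ for $B=\{k:\Delta\pi_k\ge0\}$, and Lemma 4-iv) applies. Otherwise it is $\Delta x(A)$ for $A=\{k:\Delta\pi_k<0\}$, and Lemma 4-iii) applies.

*Inequalities (8) and (9).* If $w_j=0$, use $-P_j\le\hat y_j$ and $Q_j\le y_j$.

If $w_j>0$ and $j\in J^-$, then $y_j<\hat y_j$, so every $\Delta\pi_k$ is negative by Lemma 4-i). Thus $P_j=0$, $Q_j=-w_j$ and $w_j\le\hat y_j$, which gives both inequalities.

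If $w_j>0$ and $j\in J^+$, then (8) follows from (6). For (9), let $A=\{k:\Delta\pi_k<0\}$. If $A$ is empty, then $w_j+Q_j=w_j\le y_j$. Otherwise let $a=\max_{k\in A}x_k$, so that $w_j\le(y_j-a)/2$ by Lemma 4-ii). If $A$ contains every company, then $w_j+Q_j=2w_j\le y_j-a\le\rho y_j$. If it does not, (4) gives

$$w_j+Q_j\le\tfrac12(y_j-a)+\min\{(K-1)a,\ y_j-a\}\le\tfrac32\rho y_j,$$

because the middle expression is largest at $a=y_j/K$.

Summing (6)–(9) over sites and using (5), we obtain

$$\Delta s(U^+)\le\beta\hat D,\qquad-\Delta s(U^-)\le\rho D,\tag{10}$$

together with $W\le\max\{1,\beta\}\hat D$ and $W\le\max\{1,\frac32\rho\}D$. Lemma 3 completes the proof. ∎

## Appendix C: Proof of Theorem 2

We construct a pair of sites whose load changes under competition, and then use the network to multiply that change. The following lemma supplies the grid data.

**Lemma 5 (Realizing Two Dispatches).** *Fix loads $\hat{\mathbf s},\mathbf s$ and a vector $\Delta\mathbf g$ such that $\mathbf u=\Delta\mathbf g-\Delta\mathbf s$ sums to zero. Let $\boldsymbol\xi$ be a linear combination of $\mathbf1$ and the rows of $\mathbf H$ that annihilate $\mathbf u$. Suppose $\xi_i\Delta g_i>0$ whenever $\Delta g_i\ne0$.*

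*Then there is a vector $\boldsymbol\lambda^0$ with the following property. For every $\varepsilon>0$, there are positive ratings, nonnegative stationary loads and quadratic generators for which $\varepsilon\boldsymbol\lambda^0$ and $\varepsilon(\boldsymbol\lambda^0+\boldsymbol\xi)$ are positive LMP vectors for $\hat{\mathbf s}$ and $\mathbf s$. The two dispatches differ by $\Delta\mathbf g$, and generators with $\Delta g_i\neq0$ are strictly within their limits.*

*Proof.* Let $\mathbf h_e^\top$ be row $e$ of $\mathbf H$, and let $Z=\{e:\mathbf h_e^\top\mathbf u=0\}$. No row vanishes on all transfers, so a generic transfer $\hat{\mathbf p}$ has nonzero flow on every line. Orient the lines so that these flows are positive. Set $f_e^{\max}=\mathbf h_e^\top\hat{\mathbf p}$ for $e\in Z$, and make the other ratings large. Then both $\hat{\mathbf p}$ and $\hat{\mathbf p}+\mathbf u$ minimize $\boldsymbol\lambda^\top\mathbf p$ over $\mathcal P$ whenever

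$$\boldsymbol\lambda=\nu\mathbf1-\sum_{e\in Z}\mu_e\mathbf h_e,\qquad\mu_e\ge0.\tag{11}$$

Write $\boldsymbol\xi=\nu'\mathbf1-\sum_{e\in Z}\mu_e'\mathbf h_e$ and set $\boldsymbol\lambda^0=\nu^0\mathbf1-\sum_{e\in Z}|\mu_e'|\mathbf h_e$. Both price vectors have the form (11), and both are positive for large $\nu^0$.

If $\Delta g_i\ne0$, take $\gamma_i=\varepsilon\xi_i/(2\Delta g_i)$ and a large capacity. The two outputs are $\hat g_i=\lambda_i^0\Delta g_i/\xi_i$ and $\hat g_i+\Delta g_i$. If $\Delta g_i=0$, take a large capacity, and take $\gamma_i$ so small that the generator runs at capacity under both prices. Finally set $\boldsymbol\ell=\hat{\mathbf g}-\hat{\mathbf s}-\hat{\mathbf p}$. This is nonnegative once $\nu^0$ and the capacities are large, independently of $\varepsilon$. ∎

*Step 1: The pair of sites.* Fix an integer $n\ge1$. Site 1 has delay $y^n$. Site 2 has zero delay and zero value. For small $\delta>0$, put

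$$\sigma=\Big(\frac{K(n+1)}{K+n}\Big)^{1/n},\qquad a=\frac\sigma K+(K-1)\delta,\qquad b=\frac\sigma K-\delta.$$

Since $1<\sigma^n<K$, we have $0<b<a<1$. At site 1, restrict company 1 to $[a,1]$ and every other company to $[0,b]$. The intended loads there are $(1,0,\dots,0)$ at the SWM and $(a,b,\dots,b)$ at the GCE, with totals $1$ and $\sigma$.

We have $\hat m=n+1$, and the choice of $\sigma$ gives $\sigma^n+(\sigma/K)n\sigma^{n-1}=n+1$. Therefore $m_1>\hat m>m_k$ for $k\ge2$. Choose per-unit values $\eta_k$ at site 1 with

$$m_k<\eta_k<\hat m<\eta_1<m_1\qquad(k\ge2).\tag{12}$$

There are two versions of the construction.

- *Excess.* Only company 1 may use site 2, and its total workload is fixed at 1. The pair consumes $1$ at the SWM. Its consumption at the GCE differs by $E=(K-1)b>0$.
- *Shortfall.* Only companies $k\ge2$ may use site 2, and each has total workload $b$. The pair consumes $\sigma$ at the GCE. This differs from its SWM consumption by $E=a-1<0$.

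In either version, each company's choice within the pair is an interval parametrized by its load at site 1. By (12), the intended endpoints are demands at the prices (2) whenever the LMPs and the $\omega_k$ are sufficiently small.

*Step 2: The network.* Choose an elementary transfer $\mathbf z$ attaining $\Lambda$. Scale it so that an entry of smallest nonzero magnitude is $z_{i_0}=-1$. Its negative entries then sum to $-\Lambda$. Let $S$ be its set of buses and $Z$ the set of lines it leaves unused.

Every transfer on $S$ that leaves $Z$ unused is a multiple of $\mathbf z$. Otherwise, subtracting a suitable multiple of it from $\mathbf z$ would give a transfer with smaller support. Taking orthogonal complements in $\mathbb R^S$, the restrictions to $S$ of $\mathbf1$ and of $\mathbf h_e$, $e\in Z$, span $\mathbf z^\perp$. Since $z_{i_0}\ne0$, some linear combination $\boldsymbol\xi$ of $\mathbf1$ and these rows therefore satisfies

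$$\xi_i=Ez_i\quad\text{for all }i\in S\setminus\{i_0\}.\tag{13}$$

Place both sites of Step 1 at $i_0$. Set $\Delta g_i=Ez_i$ where $z_i>0$, and $\Delta g_i=0$ elsewhere. At each bus $i\ne i_0$ with $z_i<0$, add a site with zero delay and workload range $[0,|Ez_i|]$. Give access to these sites to one company without a fixed total: company 2 in the excess version, and company 1 in the shortfall version. If $E>0$, the added sites are to be empty at the SWM and full at the GCE. If $E<0$, the reverse is intended.

We now have $\Delta\mathbf g-\Delta\mathbf s=E\mathbf z$, so Lemma 5 applies. Choose $\varepsilon$ small enough for Step 1. By (13), each added site has a strictly lower LMP in the outcome in which it is to be full. Set its per-unit value midway between its two LMPs. Finally, take $\omega_k>0$ small enough to preserve all strict inequalities. Both outcomes then satisfy (1) and the demand conditions at the prices (2), and

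$$D-\hat D=E\Lambda.$$

*Step 3: The ratios.* In the excess version with $n=1$, we have $\hat D=1$ and $\sigma=2K/(K+1)$. Hence $E\to\beta$ as $\delta\to0$, which proves i).

In the shortfall version $D=\sigma$, so as $\delta\to0$,

$$\frac{\hat D}{D}=1+\Lambda\,\frac{1-a}{\sigma}\ \longrightarrow\ 1+\Lambda\Big(\frac1\sigma-\frac1K\Big).$$

The limit equals $1+\rho\Lambda/2$ for $n=1$ and tends to $1+\rho\Lambda$ as $n\to\infty$. This proves ii).

For iii), use the shortfall version with $n=1$, but replace $\sigma$ by $1$ in the definitions of $a$ and $b$. Put site 1 at a leaf with zero generating capacity and line rating 1. Put site 2 at another bus. Take $\boldsymbol\ell=\mathbf0$, large ratings and capacities elsewhere, and small $\gamma_i$, so that the common LMP away from the leaf is small.

The leaf imports one unit in both outcomes, so any higher LMP there satisfies (1). Choose $1$ at the SWM and $2-1/K$ at the GCE. At site 1, (2) then gives $\hat\pi=3$ and $\pi_k=3+x_k-1/K$. The values $\eta_1=3+\delta/2$ and $\eta_k=3-\delta/2$ for $k\ge2$ support the intended loads when the $\gamma_i$ and $\omega_k$ are small. Here $D=1$ and $\hat D=1+(K-1)b\to1+\rho$. ∎

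## Appendix D: Proofs in Section IV

*Proof of Theorem 3.* Prices are uniform, so each of $U^+$ and $U^-$ is empty or contains every bus. If $D>\hat D$, then $U^+$ contains every bus, and (10) gives $D\le(1+\beta)\hat D$. If $D<\hat D$, then $U^-$ contains every bus, and (10) gives $\hat D\le(1+\rho)D$.

In the latter case every site is in $J^-$, so the proof of (7) uses only Lemma 4-iv). For linear delays, its stronger form gives $\hat D\le(1+\rho/2)D$.

The price equals $\Gamma(\mathbf1^\top\boldsymbol\ell+D)$, where $1/\Gamma=\sum_i1/(2\gamma_i)$, and likewise at the SWM. Since $\boldsymbol\ell\ge\mathbf0$, the bounds on demand carry over to prices.

For sharpness, use only the pair of sites from Step 1 of Appendix C, with $\boldsymbol\ell=\mathbf0$, large ratings and capacities, and small $\gamma_i$. Then $\lambda/\hat\lambda=D/\hat D$, and the limits are those of Step 3 with $\Lambda$ replaced by $1$. ∎

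*Proof of Theorem 4.* In an uncongested or radial instance, $G^-\le-\Delta s(U^-)$. This follows from power balance in the first case and from Lemma 3 in the second. The ordering therefore holds if $\Delta s(U^-)\ge0$.

*Separable companies.* Suppose $j\in J^-$ and $y_j<\hat y_j$. By Lemma 4-i), every company faces a strictly lower price at site $j$ in the GCE. Separability gives $x_{kj}\ge\hat x_{kj}$ for all $k$, a contradiction. Hence $\Delta s(U^-)\ge0$.

*Identical companies without congestion.* For any $k$ and $l$, the vectors $\mathbf x_k$ and $\mathbf x_l$ are demands for the same utility. Thus

$$0\ge(\boldsymbol\pi_k-\boldsymbol\pi_l)^\top(\mathbf x_k-\mathbf x_l)=\sum_jd_j'(y_j)(x_{kj}-x_{lj})^2,$$

which forces $\boldsymbol\pi_k=\boldsymbol\pi_l$. If $U^-$ is nonempty, it contains every bus. At each site, $\{k:\Delta\pi_{kj}\ge0\}$ is then either empty or the set of all companies. In the first case $\Delta y_j=Q_j$. In the second, $\Delta y_j>0=Q_j$ by Lemma 4-i). By (5), $\Delta s(U^-)\ge\sum_jQ_j\ge0$.

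*Failures.* The examples for Theorem 3 cover general companies on every network. For identical companies, take a site with $d(y)=y$. Restrict each company there to $[1/K,b]$, where $1/K<b<2/(K+1)$, and give each a per-unit value in $((K+1)b,2)$. For small LMPs and small $\omega_k$, (2) supports the load $1/K$ per company at the SWM and $b$ at the GCE. The site's load rises by $E=Kb-1>0$.

On a meshed network, the proof of Lemma 2 gives an elementary transfer on three buses. Scale it so that $z_{i_0}=-1$ and $z_{i_1}<0$ for two distinct buses. Place the single site at $i_0$, and set $\Delta g_{i_0}=0$ and $\Delta g_i=Ez_i$ elsewhere. Lemma 5, with $\boldsymbol\xi$ chosen as in (13), gives an instance with $\Delta g_{i_1}<0$. These companies are both identical and separable.

On any network, place the site at a bus $i_0$, and add a site with zero delay and zero value at another bus $i_1$. Fix each company's total workload at $b$. Then $\Delta\mathbf s=E(\mathbf e_{i_0}-\mathbf e_{i_1})$. Apply Lemma 5 with $\Delta\mathbf g=\boldsymbol\xi=\Delta\mathbf s$. This is allowed because $\mathbf u=\mathbf0$, and $\mathbf1$ together with the rows of $\mathbf H$ spans $\mathbb R^N$. Again $\Delta g_{i_1}<0$, and the companies are identical. The remaining failures follow by inclusion of the classes. ∎

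*Proof of Remark 2.* Use the single-site construction for identical companies above, on an uncongested grid. Add a site with zero delay and zero value, and require $x_{k2}=L(x_{k1}-1/K)$ for a constant $L>0$. For sufficiently small $\gamma_i$ and $\omega_k$, the loads at the first site are unchanged in both outcomes. Then $\hat D=1$ and $D=1+(1+L)E$, which is unbounded in $L$. ∎
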